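\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\GC}{\mathsf{GC}}

\title{On Dimension-Free Concentration for Vector-Valued\\ Functions with Bounded Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that all real-valued functions with bounded differences of $n$ dependent random variables concentrate at the scale $\sqrt n$. We determine, up to a factor $n^{o(1)}$, how far a vector-valued function with bounded differences can be from its mean. In the Euclidean space $\R^k$ the answer is $\min\{\sqrt{kn},n^{3/4}\}$. In $\ell_p$, $1\le p<\infty$, it is $n^{1/2+1/(2\min\{p,2\})}$. The upper bounds require only a transportation cost inequality. The lower bounds come from linear codes over large finite alphabets which satisfy McDiarmid's inequality with nearly the classical constant.
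\end{abstract}

\section{Introduction}

An estimator often has many more components than there are observations, and one then needs error bounds which do not involve its dimension. Let $X=(X_1,\ldots,X_n)$ be a sample, and let $f$ be an $\R^k$-valued function which moves by at most $1$ in the Euclidean norm when one observation is altered. If the observations are independent, then $f(X)$ is typically within $O(\sqrt n)$ of its mean, however large $k$ is. This follows from the martingale inequalities of Kallenberg and Sztencel \cite{ks91} and Pinelis \cite{p94}.

For dependent observations, a standard substitute for independence is Marton's \emph{transportation cost inequality} \cite{m96}. By the theorem of Bobkov and G\"otze \cite{bg99}, it holds exactly when all real-valued $1$-Lipschitz functions are sub-Gaussian with a common parameter $\sigma^2$. For the Hamming metric, the natural order of $\sigma^2$ is $n$. A stronger assumption is that McDiarmid's inequality \cite{mc89} holds for every choice of weights. Chazottes, Collet and Redig \cite{ccr26} have characterized this property by a coupling inequality. Both assumptions concern real-valued functions only. From the first, Katselis, Xie, Beck and Srikant \cite{kxbs21} deduced that
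\begin{equation}\label{eq:source}
P(\|f(X)-E[f(X)]\|_2\ge\epsilon)\le 2^{k/2}e^{-\epsilon^2/(4\sigma^2)} .
\end{equation}
The resulting scale $\sqrt{kn}$ is no better than the trivial bound $n$ once $k\ge n$. General comparisons between scalar and Hilbert-valued variances lose the logarithm of the number of points \cite{n14}, so they also give only the trivial bound here. In the other direction, the closest result is due to Pellegrino and Teixeira \cite[Theorem 1.4]{pt26}, who answered a question of Farmer and Johnson \cite{fj09}. They showed that the Lipschitz summing norm, which compares a map with real-valued Lipschitz functions, can be of order $\sqrt k$ for a contraction from a Hamming cube into $\R^k$, when the number of coordinates is unrestricted.

In this paper, we ask how much of the factor $\sqrt k$ is needed for a sample of size $n$ with $\sigma^2$ of order $n$. We show that essentially all of it is needed up to $k=\sqrt n$, and that further dimensions then cost essentially nothing. Thus scalar concentration does imply a dimension-free bound, but its scale is $n^{3/4}$. We also find the exponent for every $\ell_p$-norm with $p<\infty$. The upper bound has a short proof. Most of the paper is devoted to the matching example, where the main difficulty is that $f$ must have bounded differences on the whole product space, including the points outside the support of $X$.

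\section{Preliminaries and Main Results}

Let $\cX$ be a finite set. For $c\in[0,\infty)^n$ let $d_c(x,x')=\sum_ic_i\mathbf 1\{x_i\ne x_i'\}$ on $\cX^n$, and let $d_H$ be the Hamming metric, for which all $c_i=1$. Lipschitz constants refer to $d_H$ unless weights are mentioned. The letter $C$ denotes absolute constants and $C_p$ denotes constants depending only on $p$. We write $[m]=\{1,\ldots,m\}$.

For a real random variable $Y$, let $\varsigma(Y)$ be the least $\sigma\ge0$ such that $E[e^{t(Y-E[Y])}]\le e^{t^2\sigma^2/2}$ for all $t\in\R$. We use the following standard facts \cite{blm13,v18}. The functional $\varsigma$ is a seminorm. It is at least the standard deviation and at most half the length of the range. If $P(|Y|>t)\le2e^{-t^2/a^2}$ for all $t>0$, then $\varsigma(Y)\le Ca$. Finally, if $\varsigma^2(Y)\le a$ conditionally on each value of a random variable $W$, then
\begin{equation}\label{eq:cond}
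\varsigma^2(Y)\le a+\varsigma^2(E[Y\mid W]).
\end{equation}

Let $X\sim\nu$, where $\nu$ is a probability measure on $\cX^n$. We say that $\nu$ satisfies $\TC(\sigma)$ if
\[
W_1(\mu,\nu)\le\sqrt{2\sigma^2D(\mu\|\nu)}\qquad\text{for every probability measure }\mu .
\]
Here $W_1$ is the Wasserstein distance for $d_H$ and $D$ is the relative entropy. By \cite{bg99}, this is equivalent to $\varsigma(F(X))\le\sigma$ for all $1$-Lipschitz $F:\cX^n\to\R$. We say that $\nu$ satisfies the Gaussian concentration bound $\GC(\gamma)$ if
\[
\varsigma^2(F(X))\le\gamma\|c\|_2^2\qquad\text{for all $c$ and all real $F$ which are $1$-Lipschitz for $d_c$}.
\]
Thus $\GC(\gamma)$ implies $\TC(\sqrt{\gamma n})$. McDiarmid's inequality states that product measures satisfy $\GC(1/4)$. By (\ref{eq:cond}), a product of measures satisfying $\GC(\gamma)$ also satisfies $\GC(\gamma)$.

For $1\le p<\infty$ put $\bar p=\min\{p,2\}$. The first theorem is a bound in which $k$ does not appear.

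\begin{theorem}\label{thm:upper}
Assume that $\nu$ satisfies $\TC(\sigma)$ with $\sigma\ge1$. Let $1\le p<\infty$ and
\[
R_p=C_p\,\sigma\,(\sigma\log2n)^{1/\bar p}.
\]
For every $k$ and every $1$-Lipschitz $f:\cX^n\to(\R^k,\|\cdot\|_p)$, we have $E\|f(X)-E_\nu[f]\|_p\le R_p$ and
\begin{equation}\label{eq:tail}
P\big(\|f(X)-E_\nu[f]\|_p\ge R_p+\epsilon\big)\le e^{-\epsilon^2/(2\sigma^2)},\qquad\forall\epsilon>0 .
\end{equation}
\end{theorem}

When $\sigma^2$ is of order $n$, $R_2$ is of order $n^{3/4}\sqrt{\log n}$. The second theorem shows that the power of $n$ is optimal for every $p$, even under the stronger assumption.

\begin{theorem}\label{thm:lower}
For every $\eta>0$ and all sufficiently large $n$, there are a finite set $\cX$ and a measure $\nu$ on $\cX^n$ which satisfies $\GC(1/4+\eta)$ and has the following properties.
\begin{enumerate}
\item For every $1\le p<\infty$ there are $k$ and a $1$-Lipschitz $f:\cX^n\to(\R^k,\|\cdot\|_p)$ with
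\[
\|f(X)-E_\nu[f]\|_p\ge n^{\frac12+\frac1{2\bar p}-\eta}\qquad\text{a.s.}
\]
\item For every $k$ there is a $1$-Lipschitz $f:\cX^n\to(\R^k,\|\cdot\|_2)$ with
\[
E\|f(X)-E_\nu[f]\|_2\ge n^{-\eta}\min\{\sqrt{kn},\,n^{3/4}\}.
\]
\end{enumerate}
\end{theorem}

Summing the variances of the coordinates shows that $\TC(\sigma)$ also gives $E\|f(X)-E_\nu[f]\|_2\le\sigma\sqrt k$. Therefore, for each fixed $\gamma>1/4$ and uniformly in $k$,
\begin{equation}\label{eq:answer}
\sup E\|f(X)-E_\nu[f]\|_2=n^{o(1)}\min\{\sqrt{kn},\,n^{3/4}\}.
\end{equation}
The supremum is over all finite $\cX$, all $\nu$ satisfying $\GC(\gamma)$ and all $1$-Lipschitz $f:\cX^n\to\R^k$. The same formula holds with $\TC(\sqrt{\gamma n})$ in place of $\GC(\gamma)$. Theorem \ref{thm:upper} is proved in Section \ref{sec:upper} and Theorem \ref{thm:lower} in Section \ref{sec:example}.

\section{Proof of Theorem \ref{thm:upper} and Additional Results}\label{sec:upper}

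\noindent\textbf{A Euclidean estimate}: We project on a Gaussian direction, as in the rounding of vertex expansion relaxations \cite{lrv13}, where the loss depends on the logarithm of the degree. To avoid a dependence on $|\cX|$, we compare two nearby points with a third point in which their disagreements are erased.

Let $s=\min\{n,\lfloor7\sigma\rfloor\}$. Suppose that $\nu(A),\nu(B)\ge0.01$. Following Marton, we apply $\TC(\sigma)$ to the two conditioned measures and obtain
\begin{equation}\label{eq:marton}
d_H(A,B)\le W_1(\nu(\cdot|A),\nu(\cdot|B))\le2\sigma\sqrt{2\log100}<7\sigma,\qquad\text{so that }d_H(A,B)\le s .
\end{equation}
Let $g:\cX^n\to\R^k$ satisfy $\|g(x)-g(x')\|_2\le\omega$ whenever $d_H(x,x')\le s$, and let $X'$ be an independent copy of $X$. Put $t=\omega\sqrt{2s\log2n}$. We claim that
\begin{equation}\label{eq:euclid}
P\big(\|g(X)-g(X')\|_2>4\cdot10^4\,t\big)\le0.18 .
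\end{equation}

Fix a symbol of $\cX$, and let $x^I$ be obtained from $x$ by writing this symbol in all positions of $I\subseteq[n]$. Let $G$ be a standard Gaussian vector independent of $X,X'$, and set
\[
\phi(x)=\langle G,g(x)\rangle,\qquad M(x)=\max_{|I|=s}|\phi(x)-\phi(x^I)|,\qquad\bar M=E_\nu[M].
\]
Each $M(x)$ is the largest absolute value of at most $n^s$ centered Gaussian variables with variances at most $\omega^2$. Hence $E_G[\bar M]\le t$.

Now fix $G$. Let $a_-$ be the least number with $\nu(\phi\le a_-)\ge0.02$ and $a_+$ the largest number with $\nu(\phi\ge a_+)\ge0.02$. By Markov's inequality, each of these two sets keeps measure at least $0.01$ after intersection with $\{M\le100\bar M\}$. By (\ref{eq:marton}), the two intersections contain points $x$ and $x'$, respectively, with $x^I=(x')^I$ for some $I$ of size $s$. Thus
\[
a_+-a_-\le\phi(x')-\phi(x)\le M(x)+M(x')\le200\bar M .
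\]
Both $\phi(X)$ and $\phi(X')$ lie in $[a_-,a_+]$ with probability at least $0.92$. Also, $\bar M\le100t$ with probability at least $0.99$ over $G$. It follows that
\[
P\big(|\langle G,g(X)-g(X')\rangle|>2\cdot10^4\,t\big)\le0.09 .
\]
A standard normal variable exceeds $1/2$ in absolute value with probability greater than $1/2$, which gives (\ref{eq:euclid}).

\medskip
\noindent\textbf{Passage to the $\ell_p$-norm}: As in Matou\v sek's extrapolation \cite{m97}, we use the Mazur map $\mathsf M(v)=(\operatorname{sign}(v_i)|v_i|^{p/2})_i$. It maps the unit ball of $\ell_p$ onto that of $\ell_2$. On these balls it is H\"older with exponent $\bar p/2$ and has a uniformly continuous inverse, with bounds depending only on $p$ \cite[Section 9.1]{bl00}.

Assume that $E_\nu[f]=0$ and let $R=E\|f(X)-f(X')\|_p$, so that $E\|f(X)\|_p\le R$. We may assume that $R\ge10\sigma$. The variances of $\|f(X)\|_p$ and $\|f(X)-f(X')\|_p$ are at most $\sigma^2$ and $2\sigma^2$. By Chebyshev's inequality, with probability at least $0.9$,
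\[
\|f(X)\|_p\le2R,\qquad\|f(X')\|_p\le2R,\qquad\|f(X)-f(X')\|_p\ge R/2 .
\]
Let $\Pi$ be the radial retraction onto the unit ball of $\ell_p$, which is $2$-Lipschitz, and let $g=\mathsf M(\Pi(f/(2R)))$. On the above event, $\|g(X)-g(X')\|_2\ge1/C_p$. On the other hand, (\ref{eq:euclid}) applies with $\omega=C_p(s/R)^{\bar p/2}$. Therefore
\[
1\le C_p(s/R)^{\bar p/2}\sqrt{s\log2n},
\]
which gives $R\le R_p$. Since $\|f\|_p$ is a real $1$-Lipschitz function, (\ref{eq:tail}) follows from the Chernoff bound. \hfill$\square$

\medskip
Two further results will be needed for the example. The first trades the constant in $\GC(\gamma)$ for length.

\begin{lemma}\label{lem:share}
Let $\cX$ be a finite abelian group and let $\nu$ on $\cX^N$ satisfy $\GC(\gamma)$. Replace each coordinate, independently, by a uniformly random block of $L$ symbols whose sum is that coordinate. The resulting measure on $\cX^{NL}$ satisfies $\GC\big(\tfrac14(1+L^{-1/2})^2+\gamma/L\big)$.
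\end{lemma}

\begin{proof}
Let $c^{(i)}$ be the weights in block $i$. Choose a lightest position in the block, and note that its weight satisfies $c_i^*\le\|c^{(i)}\|_2/\sqrt L$. Condition on the block sums. The blocks are then independent, and so are the other $L-1$ symbols of each block. A $1$-Lipschitz function for $d_{c^{(i)}}$ equals its minimum over the lightest position plus a remainder in $[0,c_i^*]$. Its $\varsigma$ is therefore at most $\frac12\|c^{(i)}\|_2+\frac12c_i^*$, so the conditional law satisfies $\GC(\frac14(1+L^{-1/2})^2)$. By translating the lightest positions, we see that the conditional mean of a $1$-Lipschitz function for $d_c$ is $1$-Lipschitz for $d_{c^*}$. Now apply (\ref{eq:cond}).
\end{proof}

Taking block sums is $1$-Lipschitz. Hence any function on $\cX^N$ transfers to $\cX^{NL}$ with the same law and the same Lipschitz bounds.

The second result concerns the stability of polynomial interpolation. Let $\K$ be a finite field and $V$ a finite-dimensional space over $\K$. Join two subspaces of $V$ by an edge if one has codimension one in the other, and let $\rho$ be the path distance. This is the subspace metric of K\"otter and Kschischang \cite{kk08}. Linear images, and intersections or direct sums with a fixed space, do not increase $\rho$.

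Let $T\subseteq\K$. For families $S=(S_t)_{t\in T}$ of subspaces of $V$, put $\rho(S,S')=\sum_t\rho(S_t,S_t')$. In the manner of the Welch--Berlekamp decoder \cite{wb86}, define for integers $\lambda\ge0$
\[
\cM_\lambda(S)=\{w\in V[t]:\ \deg w\le\lambda,\ w(t)\in S_t\text{ for all }t\in T\}.
\]
For $\tau\in\K\setminus T$, let $\cM_\lambda(S)|_\tau=\{w(\tau):w\in\cM_\lambda(S)\}$.

Suppose also that we are given finitely many maps $\pi_a(w)=A_aw(\tau_a)$, where $\tau_a\in\K\setminus T$ and $A_a:V\to\K^2$ is linear. For $\xi\in[0,1]$ and a finite-dimensional space $\cM\subseteq V[t]$, we maximize
\[
\Psi_\xi(\cN)=\dim\cN-\xi\sum_a\dim\pi_a(\cN)
\]
over the subspaces $\cN\subseteq\cM$. Since $\pi_a(\cN\cap\cN')\subseteq\pi_a(\cN)\cap\pi_a(\cN')$, we have
\[
\Psi_\xi(\cN+\cN')+\Psi_\xi(\cN\cap\cN')\ge\Psi_\xi(\cN)+\Psi_\xi(\cN').
\]
So if $\cN$ and $\cN'$ are maximizers for $\cM$ and $\cM'$, where $\cM\subseteq\cM'$, then $\cN+\cN'$ is a maximizer for $\cM'$. It follows that there is a largest maximizer $\cM^\xi$, and that it increases with $\cM$. This argument is familiar from the Harder--Narasimhan filtration \cite{hn75} and from optimization on lattices \cite{t78}. Define
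\[
Q_{a,\lambda,\xi}(S)=\pi_a\big(\cM_\lambda(S)^\xi\big)\subseteq\K^2 .
\]

\begin{lemma}\label{lem:stable}
For any two families $S$ and $S'$,
\begin{align}
\sum_{\lambda\ge0}\rho\big(\cM_\lambda(S)|_\tau,\cM_\lambda(S')|_\tau\big)&\le\rho(S,S')&&\text{for every }\tau\notin T,\label{eq:st1}\\
\int_0^1\#\{a:Q_{a,\lambda,\xi}(S)\ne Q_{a,\lambda,\xi}(S')\}\,d\xi&\le\rho(S,S')&&\text{for every }\lambda,\label{eq:st2}\\
\#\{\lambda:Q_{a,\lambda,\xi}(S)\ne Q_{a,\lambda,\xi}(S')\}&\le2\rho(S,S')&&\text{for every }a,\xi.\label{eq:st3}
\end{align}
\end{lemma}

\begin{proof}
The left-hand sides satisfy the triangle inequality. We may thus assume that the families differ only at $t_0$, where $S_{t_0}$ has codimension one in $S'_{t_0}$. Write $\cM_\lambda$ and $\cM'_\lambda$ for their interpolation spaces. Then $\cM_\lambda$ has codimension at most one in $\cM'_\lambda$, and
\begin{equation}\label{eq:interleave}
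(t-t_0)\cM'_\lambda\subseteq\cM_{\lambda+1}.
\end{equation}

The kernel of evaluation at $\tau$ on $\cM_\lambda$ is $(t-\tau)\cM_{\lambda-1}$, where $\cM_{-1}=0$. Hence $\sum_{\lambda\le\lambda_1}\dim(\cM_\lambda|_\tau)=\dim\cM_{\lambda_1}$, and likewise for $S'$. Subtracting these identities proves (\ref{eq:st1}).

The function $\xi\mapsto\Psi_\xi(\cM^\xi)$ is a maximum of finitely many affine functions. Its derivative is $-\sum_a\dim\pi_a(\cM^\xi)$ at all but finitely many points. Therefore
\[
\int_0^1\sum_a\dim\pi_a(\cM^\xi)\,d\xi=\dim\cM-\max_{\cN\subseteq\cM}\Psi_1(\cN).
\]
When $\cM_\lambda$ is replaced by $\cM'_\lambda$, the right-hand side increases by at most one, and each space $\pi_a(\cM^\xi)$ can only grow. This proves (\ref{eq:st2}).

Multiplication by $t-t_0$ preserves $\dim\cN$. It also preserves every $\pi_a(\cN)$, because $\tau_a\ne t_0$. So (\ref{eq:interleave}) and the monotonicity of $\cM^\xi$ give
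\[
Q_{a,\lambda,\xi}(S)\subseteq Q_{a,\lambda,\xi}(S')\subseteq Q_{a,\lambda+1,\xi}(S).
\]
A chain of subspaces of $\K^2$ has at most two strict inclusions, which proves (\ref{eq:st3}).
\end{proof}

\section{Example}\label{sec:example}

Theorem \ref{thm:lower} will follow from a single construction.

\begin{prop}\label{prop:main}
For every $\eta>0$ and all sufficiently large $n$, there are an integer $\kappa\in[n^{1/2-\eta},n^{1/2}]$, a set $\cX$ with $|\cX|\le2^{n^2}$, a measure $\nu$ on $\cX^n$ satisfying $\GC(1/4+\eta)$, and a function $f_0:\cX^n\to\R^{\kappa^2}$ with the following properties. The vector $f_0(X)$ is uniform on $\{0,1\}^{\kappa^2}$, and for all $x,x'\in\cX^n$,
\begin{equation}\label{eq:twonorms}
\|f_0(x)-f_0(x')\|_1\le d_H(x,x'),\qquad\|f_0(x)-f_0(x')\|_\infty\le\frac{d_H(x,x')}{\kappa}.
\end{equation}
\end{prop}

The measure will be uniform on a linear code whose words store $\kappa^2$ bits. Any $\kappa$ of these bits can be rewritten by changing roughly $\kappa$ symbols, and this keeps real-valued functions concentrated. Yet rewriting even one bit requires roughly as many changes. The redundant part of the code must be concentrated too, and we arrange this with a tower of fields.

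Some ingredients have earlier sources. Transport between cosets is used by Khot and Naor \cite{kn06} and in \cite{pt26}. Descending a field extension by evaluating polynomials is the classical device behind \cite{cc88}. We recall the idea of storing tables whose moments are low-degree polynomials from a 2026 OpenAI manuscript on the hardness of the closest vector problem, and we use no result from it.

\medskip
\noindent\textbf{Step 1: Rank-one updates}

Let $b,r\ge2$ be integers and $\kappa=b^r$. Let $\F_0$ be a field of characteristic two with $10r^2b\le|\F_0|<20r^2b$, and let $\K$ be a finite extension of $\F_0$, to be chosen in Step 3. All fields below lie between $\F_0$ and $\K$, and linearity is always over $\K$. Put
\[
B=|\F_0|^r,\qquad\beta=rb/B .
\]
Let $\varphi_1,\ldots,\varphi_b$ be the Lagrange polynomials of $b$ distinct points of $\F_0$. For $y\in\K^r$ define the column vector
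\[
u(y)=\big(\varphi_{j_1}(y_1)\cdots\varphi_{j_r}(y_r)\big)_{(j_1,\ldots,j_r)\in[b]^r}\in\K^\kappa .
\]
Its entries have total degree at most $r(b-1)$. Each standard basis vector $e_j$ of $\K^\kappa$ equals $u(y)$ for some $y\in\F_0^r$.

For a finite vector space $U$, we view $U^\kappa$ as a space of matrices with $\kappa$ rows. Thus $u(y)v\in U^\kappa$ for $v\in U$. The next lemma is a form of the spectral argument for concentration of Alon and Milman \cite{am85}.

\begin{lemma}\label{lem:spectral}
Let $\F$ be a field. Suppose that $F:U^\kappa\to\R$ satisfies $|F(Z+u(y)v)-F(Z)|\le\Delta$ for all $Z\in U^\kappa$, $y\in\F^r$ and $v\in U$. Then, under the uniform measure,
\[
\varsigma^2(F)\le C\Delta^2\Big(1+\frac{\kappa}{\log(|\F|/(rb))}\Big).
\]
\end{lemma}

\begin{proof}
Let $\mathsf A$ be the operator which averages over the translations by $u(y)v$, with $y$ and $v$ uniform. The characters of $U^\kappa$ are the compositions of linear functionals $\Theta$ with a fixed nontrivial additive character of $\K$. The corresponding eigenvalue of $\mathsf A$ is the probability over $y$ that $\Theta(u(y)v)=0$ for all $v$. If $\Theta\ne0$, then $\Theta(e_jv)\ne0$ for some $j$ and $v$, so $y\mapsto\Theta(u(y)v)$ is a nonzero polynomial. By the Schwartz--Zippel lemma, the eigenvalue lies in $[0,\delta]$, where $\delta=rb/|\F|\le1/2$.

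Assume that $F$ has mean zero. For integers $j\ge0$ we have $|F-\mathsf A^jF|\le j\Delta$ and $\|\mathsf A^jF\|_{L^2}\le\delta^j\|F\|_{L^2}$. The case $j=1$ gives $\|F\|_{L^2}\le2\Delta$. Chebyshev's inequality then gives $P(|F|>(j+2)\Delta)\le\delta^{2j}$. Moreover $|F|\le\kappa\Delta$, since every matrix is a sum of $\kappa$ matrices $e_jv$. Consequently
\[
P(|F|>(t+3)\Delta)\le\delta^{2t^2/\kappa},\qquad\forall t>0 .
\]
To finish, split $F$ into its truncation to $[-3\Delta,3\Delta]$ and the remainder.
\end{proof}

We say that a linear code $\cC\subseteq\cX^N$ satisfies $\GC(\gamma)$ if its uniform measure does, and we write $|x|_c=d_c(x,0)$. Suppose that a subcode $\cC_0\subseteq\cC$ satisfies $\GC(\gamma)$ and that $F$ is $1$-Lipschitz for $d_c$. Let $\bar F$ be the function on $\cC/\cC_0$ obtained by averaging $F$ over cosets. By (\ref{eq:cond}) and by translation,
\begin{equation}\label{eq:coset}
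\varsigma^2(F)\le\gamma\|c\|_2^2+\varsigma^2(\bar F),\qquad|\bar F(\,\cdot+x)-\bar F(\cdot)|\le|x|_c\quad\text{for }x\in\cC .
\end{equation}

For a matrix $Z\in\K^{\kappa\times J}$, let $\Gamma(Z)=\{(\alpha,\alpha Z):\alpha\in\K^\kappa\}$, where $\alpha$ is a row vector. This is a subspace of $V=\K^\kappa\times\K^J$. Suppose that $Z(t)$ is a polynomial matrix of degree less than $m$, that $S_t=\Gamma(Z(t))$ for $t\in T$, and that $\lambda+m\le|T|$. Then
\begin{equation}\label{eq:exact}
\cM_\lambda(S)=\{(\alpha,\alpha Z):\ \alpha\in\K[t]^\kappa,\ \deg(\alpha,\alpha Z)\le\lambda\}.
\end{equation}
Indeed, if $(\alpha,\zeta)\in\cM_\lambda(S)$, then $\zeta-\alpha Z$ has degree less than $|T|$ and vanishes on $T$.

\medskip
\noindent\textbf{Step 2: Storage codes}

Let $\mathbb E\subseteq\F$ be fields. A \emph{storage code of type $(q,\mathbb E,\F)$ with parameters $(N,\gamma,\Lambda)$} consists, for every width $J\ge1$, of a linear code $\cC\subseteq\cX^N$ over $\cX=\K^{qJ}$ and a linear surjection $H=(H_1,\ldots,H_q):\cC\to(\K^{\kappa\times J})^q$ with the following three properties.

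\begin{enumerate}
\item[(S1)] \emph{Updates.} Let $v_1,\ldots,v_q\in\K^J$ be row vectors. Suppose that $y_1,\ldots,y_q$ either all belong to $\mathbb E^r$ or are all equal to one point of $\F^r$. Then for every weight vector $c$ there is $x\in\cC$ with $H_ix=u(y_i)v_i$ for all $i$ and $|x|_c\le\beta\|c\|_1$.
\item[(S2)] \emph{Concentration.} The code $\ker H$ satisfies $\GC(\gamma)$.
\item[(S3)] \emph{Decoding.} There are random maps $S_1,\ldots,S_q$ from $\cX^N$ to the subspaces of $\K^\kappa\times\K^J$ such that $S_i(x)=\Gamma(H_ix)$ surely for $x\in\cC$, and
\[
E\,\rho(S_i(x),S_i(x'))\le\Lambda\,d_H(x,x')\qquad\text{for all }x,x'\in\cX^N .
\]
\end{enumerate}

\begin{lemma}\label{lem:base}
There is a storage code of type $(1,\F_0,\F_0)$ with parameters $(B,r|\F_0|,2)$.
\end{lemma}

\begin{proof}
Index the coordinates by $\F_0^r$, let $\cC=\cX^B$, and put $Hx=\sum_yu(y)x_y$. This map is onto because every $e_j$ is a value of $u$.

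For (S1), fix a set $T$ of $rb$ nonzero elements of $\F_0$ and choose $y'\in\F_0^r$ uniformly. By interpolation, $u(y)$ is a linear combination of the vectors $u(y+ty')$, $t\in T$. So $u(y)v=Hx$ for a word $x$ supported on the points $y+ty'$. Each of these points is uniform, and hence $E|x|_c\le rb\|c\|_1/B$.

For (S2), note that $H=A^{\otimes r}\otimes I_J$, where $A=(\varphi_j(t))_{j\in[b],\,t\in\F_0}$. The kernel of a tensor product of linear maps is the sum of the kernels of the factors, each tensored with the remaining spaces. Thus $\ker H$ is a sum of subspaces, one supported on each axis-parallel line of $\F_0^r$. Adding independent uniform elements of these subspaces gives a uniform element of $\ker H$. Each point lies on $r$ lines, so McDiarmid's inequality and the Cauchy--Schwarz inequality give
\[
\varsigma^2(F)\le\frac14\sum_{\text{lines}}\Big(\sum_{y\in\text{line}}c_y\Big)^2\le r|\F_0|\,\|c\|_2^2 .
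\]

For (S3), take $S_1(x)=\Gamma(Hx)$. Changing one symbol changes $Hx$ by a matrix of rank at most one, and this moves $\Gamma(Hx)$ by at most $2$.
\end{proof}

\begin{lemma}\label{lem:step}
Suppose that there is a storage code of type $(q,\mathbb E,\F)$ with parameters $(N,\gamma,\Lambda)$. Let $\F'$ be an extension of $\F$ of degree $\ell\ge2$. Let $1\le g\le\ell$ and $m=rb\ell$, and assume that $|\mathbb E|\ge3m+g$. Then there is a storage code of type $(gq,\mathbb E,\F')$ with parameters
\[
N'=3mN,\qquad\gamma'=\gamma+C\beta^2N'\Big(1+\frac{\kappa}{\log(|\F|/(rb))}\Big),\qquad\Lambda'=\frac{2\Lambda}{m}.
\]
\end{lemma}

\begin{proof}
Write $\F'=\F(\theta)$. Choose $T\subseteq\mathbb E$ of size $3m$ and distinct points $\tau_1,\ldots,\tau_g\in\mathbb E\setminus T$. To obtain width $J$, take the given code $(\cC,H)$ of width $gJ$. Consider families of polynomial matrices $P_{ij}(t)$, $i\in[q]$, $j\in[g]$, of size $\kappa\times J$ and degree less than $m$, and let $P_i=[P_{i1}\mid\cdots\mid P_{ig}]$. Let $\cC'$ consist of the words $x=(x_t)_{t\in T}\in\cC^T$ such that, for some family,
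\[
H_ix_t=P_i(t)\qquad\text{for all }i\in[q],\ t\in T .
\]
The word determines the family, and every family occurs. Define
\[
H'_{ij}x=P_{ij}(\tau_j)+P_{ij}(\theta).
\]
This map is onto, since the values at $\tau_j$ and $\theta$ can be prescribed freely.

For (S1), suppose first that all $y_{ij}$ lie in $\mathbb E^r$. Choose $\psi_i\in\mathbb E[t]^r$ of degree less than $g$ with $\psi_i(\tau_j)=y_{ij}$ for all $j$, and put
\[
P_{ij}(t)=u(\psi_i(t))\,v_{ij}\,\frac{t-\theta}{\tau_j-\theta}.
\]
Suppose instead that all $y_{ij}$ equal $y\in(\F')^r$. Choose $\psi\in\F[t]^r$ of degree less than $\ell$ with $\psi(\theta)=y$, and put
\[
P_{ij}(t)=u(\psi(t))\,v_{ij}\,\frac{t-\tau_j}{\theta-\tau_j}.
\]
In both cases the degree is at most $r(b-1)(\ell-1)+1<m$, and $P_{ij}(\tau_j)+P_{ij}(\theta)=u(y_{ij})v_{ij}$. For each $t\in T$, the tuple $(P_i(t))_i$ is an update allowed by (S1) for $\cC$. Realize it by a word $x_t$, using the weights of block $t$. Summing over $t$ gives $|x|_c\le\beta\|c\|_1$.

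For (S2), the subcode $(\ker H)^T$ of $\ker H'$ satisfies $\GC(\gamma)$. The quotient consists of the families with $P_{ij}(\tau_j)+P_{ij}(\theta)=0$ for all $i,j$. Place the matrices of such a family side by side. The conditions apply to each row separately and are the same for all rows, so the quotient has the form $U^\kappa$. For $y\in\F^r$ and $v\in U$, applying (S1) in each block gives a representative $x$ of $u(y)v$ with $|x|_c\le\beta\|c\|_1\le\beta\sqrt{N'}\|c\|_2$. Now (\ref{eq:coset}) and Lemma \ref{lem:spectral} give the stated $\gamma'$.

For (S3), let $x=(x_t)_{t\in T}$ be an arbitrary word. Apply the given decoders to its blocks and set $S^{(i)}=(S_i(x_t))_{t\in T}$. Independently, choose $\lambda$ uniformly from $\{m,\ldots,2m-1\}$. Define
\[
S'_{ij}(x)=\big\{(\alpha,\zeta_j+\tilde\zeta_j):\ (\alpha,\zeta)\in\cM_\lambda(S^{(i)})|_{\tau_j},\ (\alpha,\tilde\zeta)\in\cM_\lambda(S^{(i)})|_{\theta}\big\},
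\]
where $\zeta_j\in\K^J$ is the $j$th block of $\zeta\in\K^{gJ}$. If $x\in\cC'$, then (\ref{eq:exact}) shows that the two spaces on the right are $\Gamma(P_i(\tau_j))$ and $\Gamma(P_i(\theta))$, since every constant $\alpha$ is allowed. Hence $S'_{ij}(x)=\Gamma(H'_{ij}x)$. In general, $S'_{ij}(x)$ is obtained from the direct sum of the two spaces by intersecting with a fixed subspace and applying a fixed linear map. Two applications of (\ref{eq:st1}) therefore give
\[
E\,\rho(S'_{ij}(x),S'_{ij}(x'))\le\frac2m\sum_{t\in T}E\,\rho(S_i(x_t),S_i(x'_t))\le\frac{2\Lambda}m\,d_H(x,x').\qedhere
\]
\end{proof}

\medskip
\noindent\textbf{Step 3: The tower of fields}

Fix an integer $h\ge2$, put $r=h^2$, and let $b$ be large. In Steps 3--5, the constants implied by $\lesssim$ and $\asymp$ depend only on $h$. Thus $B\asymp\kappa$ and $\beta\asymp b/\kappa$. Put $\ell=b^{h+1}$. Let $\F_1$ have degree $3r$ over $\F_0$, let $\F_{j+1}$ have degree $\ell$ over $\F_j$ for $1\le j\le h$, and let $\K=\F_{h+1}$. For large $b$,
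\[
|\F_1|\ge\kappa^3,\qquad\log(|\F_j|/(rb))\ge\ell^{j-1}\quad\text{for }1\le j\le h+1 .
\]

Start from Lemma \ref{lem:base} and apply Lemma \ref{lem:step} to the extension $\F_1$ of $\F_0$, with $g=1$. This is allowed because $|\F_0|\ge9r^2b+1$. The resulting code has $N\asymp b\kappa$ and $\gamma\lesssim b^3$. Its type is $(1,\F_0,\F_1)$. Since it stores a single matrix, it also has type $(1,\F_1,\F_1)$.

Next apply Lemma \ref{lem:step} to the extensions $\F_{j+1}$ of $\F_j$ for $j=1,\ldots,h$, with $g=\ell$ and $\mathbb E=\F_1$. This is allowed because $\kappa^3\ge3rb\ell+\ell$ for large $b$. After the $j$th of these applications, $N\asymp b^{j+1}\ell^j\kappa$. Since $\ell^h/\kappa=b^h\le\ell$, that application increases $\gamma$ by
\[
\lesssim\frac{b^2}{\kappa^2}\,b^{j+1}\ell^j\kappa\Big(1+\frac\kappa{\ell^{j-1}}\Big)=b^{j+3}\Big(\frac{\ell^j}\kappa+\ell\Big)\le2b^{2h+4}.
\]
Every application multiplies $\Lambda N$ by $6$, so $\Lambda N\asymp\kappa$ throughout. We arrive at a storage code of type $(q,\F_1,\K)$ with
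\begin{equation}\label{eq:param}
q=\ell^h=b^h\kappa,\qquad N\asymp b^{2h+1}\kappa^2,\qquad\gamma+\beta^2N\lesssim b^{2h+4},\qquad q\Lambda\asymp b^{-h-1}.
\end{equation}
In particular, $q\Lambda\le1$ for large $b$.

\medskip
\noindent\textbf{Step 4: The measure}

Take this storage code $(\cC,H)$ with width $J=\kappa^2$, and put $m=rb\kappa$. For large $b$ we have $q\ge5m$ and $|\F_1|\ge q+J$. Index the $q$ stored matrices by a set $T\subseteq\F_1$, and choose distinct points $\tau_a\in\F_1\setminus T$ for $a\in[J]$. Assign labels $j(a)\in[\kappa]$ so that each label is used $\kappa$ times.

Consider the $\kappa\times J$ polynomial matrices $Z(t)$ of degree less than $m$ such that, for some row vector $z\in\K^J$,
\begin{equation}\label{eq:secret}
\text{column $a$ of $Z(\tau_a)$ equals }z_ae_{j(a)}\qquad\text{for every }a\in[J].
\end{equation}
Let $\cC_*$ consist of the words $x\in\cC$ such that $H_tx=Z(t)$ for all $t\in T$, for one of these matrices $Z$. The map $x\mapsto z$ is well defined and linear. It is onto $\K^J$, as constant matrices show. Hence $z$ is uniform when $x$ is uniform on $\cC_*$. We claim that
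\begin{equation}\label{eq:gstar}
\cC_*\text{ satisfies }\GC(\gamma_*)\text{ with }\gamma_*=\gamma+C\beta^2N\lesssim b^{2h+4}.
\end{equation}

Fix weights $c$ and put $\Delta=\beta\sqrt N\|c\|_2$. Let $\cC_0\subseteq\cC_*$ be the subcode on which $z=0$. Then $\cC_0/\ker H=U^\kappa$, where $U$ consists of the polynomial rows $v$ of degree less than $m$ with $v_a(\tau_a)=0$ for all $a$. By (S1), every $u(y)v$ with $y\in\K^r$ and $v\in U$ has a representative $x$ with $|x|_c\le\Delta$. Since $\log(|\K|/(rb))\ge\kappa$, it follows from (S2), (\ref{eq:coset}) and Lemma \ref{lem:spectral} that $\cC_0$ satisfies $\GC(\gamma+C\beta^2N)$.

It remains to treat $\cC_*/\cC_0=\K^J$. Let $z$ be supported on a set $I$ with $|I|\le\kappa$. Choose $\psi\in\F_1[t]^r$ of degree less than $\kappa$ with $u(\psi(\tau_a))=e_{j(a)}$ for $a\in I$. Then $Z(t)=u(\psi(t))z$ has degree less than $m$ and satisfies (\ref{eq:secret}). All the points $\psi(t)$, $t\in T$, lie in $\F_1^r$. So (S1) gives a representative $x$ of $z$ with $|x|_c\le\Delta$.

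Now let $F$ be $1$-Lipschitz for $d_c$. Splitting the support of $z-z'$ into sets of size at most $\kappa$, we see that its coset average satisfies
\[
|\bar F(z)-\bar F(z')|\le\Delta\big(1+d_H(z,z')/\kappa\big).
\]
The function $\tilde F(z)=\min_{z'}\{\bar F(z')+\Delta\,d_H(z,z')/\kappa\}$ is $(\Delta/\kappa)$-Lipschitz, and $0\le\bar F-\tilde F\le\Delta$. As $z$ has $\kappa^2$ independent coordinates, McDiarmid's inequality gives $\varsigma(\tilde F)\le\Delta/2$. Hence $\varsigma(\bar F)\le\Delta$, and (\ref{eq:coset}) proves (\ref{eq:gstar}).

\medskip
\noindent\textbf{Step 5: The function}

We use Lemma \ref{lem:stable} with $V=\K^\kappa\times\K^J$ and
\[
\pi_a(\alpha,\zeta)=\big(\alpha_{j(a)}(\tau_a),\,\zeta_a(\tau_a)\big),\qquad a\in[J].
\]
Let $\chi$ be a $\{0,1\}$-valued function on the subspaces of $\K^2$ which equals $1$ on exactly half of the lines $\K\cdot(1,z)$, $z\in\K$. Such a function exists because $|\K|$ is even. For an arbitrary $x\in\cX^N$, let $S(x)=(S_t(x))_{t\in T}$ be the output of the decoders in (S3). Independently, choose $\lambda$ uniformly from $\{2m,\ldots,4m-1\}$ and $\xi$ uniformly from $[0,1]$. Averaging over all of this randomness, define
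\[
f_0(x)=\Big(E\big[\chi\big(Q_{a,\lambda,\xi}(S(x))\big)\big]\Big)_{a\in[J]} .
\]
By (S3), $E\,\rho(S(x),S(x'))\le q\Lambda\,d_H(x,x')\le d_H(x,x')$. Thus (\ref{eq:st2}) gives the first inequality in (\ref{eq:twonorms}). Since $\lambda$ takes $2m$ values, (\ref{eq:st3}) gives $\|f_0(x)-f_0(x')\|_\infty\le d_H(x,x')/m$, which implies the second.

Now let $x\in\cC_*$, with associated $Z$ and $z$, and write $\cM=\cM_\lambda(S(x))$. Since $\lambda+m\le q$, (\ref{eq:exact}) shows that every element of $\cM$ has the form $(\alpha,\alpha Z)$. By (\ref{eq:secret}),
\[
\pi_a(\alpha,\alpha Z)=\alpha_{j(a)}(\tau_a)\cdot(1,z_a).
\]
For a fixed $a$, let $w=(\alpha,\alpha Z)$ with
\[
\alpha(t)=e_{j(a)}^{\top}\prod_{a'\ne a:\ j(a')=j(a)}(t-\tau_{a'}).
\]
The degree of $w$ is less than $\kappa+m\le\lambda$, so $w\in\cM$. Also $\pi_a(w)\ne0$, while $\pi_{a'}(w)=0$ for all $a'\ne a$. Adjoining $w$ to a subspace which does not contain it therefore changes $\Psi_\xi$ by at least $1-\xi\ge0$. So $w$ belongs to the largest maximizer $\cM^\xi$, and $Q_{a,\lambda,\xi}(S(x))=\K\cdot(1,z_a)$. It follows that $f_0(x)_a=\chi(\K\cdot(1,z_a))$. Hence $f_0$ is uniform on $\{0,1\}^J$ under the uniform measure on $\cC_*$.

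Finally, apply Lemma \ref{lem:share} with $L=b^{2h+5}$. For large $b$, the new measure satisfies $\GC(1/4+\eta)$ by (\ref{eq:gstar}), and its length is at most $b^{2h^2+4h+7}$ by (\ref{eq:param}). Choose $h$ so that $h^2/(2h^2+4h+7)>1/2-\eta$. Given a large $n$, take $b=\lfloor n^{1/(2h^2+4h+7)}\rfloor$. Reach length $n$ by appending coordinates which are zero almost surely and on which $f_0$ does not depend. Then $\kappa=b^{h^2}$ lies in $[n^{1/2-\eta},n^{1/2}]$. Moreover,
\[
\log_2|\cX|=q\kappa^2\log_2|\K|\lesssim b^{2h}\kappa^4\log b,
\]
which is at most $n^2$ for large $n$. This proves Proposition \ref{prop:main}. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:lower}}: Apply Proposition \ref{prop:main} with $\eta/3$. For $p\le2$, the inequality $\|v\|_p^p\le\|v\|_1\|v\|_\infty^{p-1}$ and (\ref{eq:twonorms}) show that $f=\kappa^{1-1/p}f_0$ is $1$-Lipschitz for $\|\cdot\|_p$. Almost surely,
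\[
\|f(X)-E_\nu[f]\|_p=\tfrac12\kappa^{1+1/p}.
\]
For $p>2$, compose the function obtained for $p=2$ with a linear embedding of $\ell_2^{\kappa^2}$ into some $\ell_p^k$ which has distortion at most $2$. Such an embedding exists by Dvoretzky's theorem. This proves the first statement.

For the second, put $k'=\min\{k,\kappa\}$ and let $A$ be a $k'\times\kappa^2$ matrix with independent standard normal entries. The polytope $\{v:\|v\|_1\le1,\ \|v\|_\infty\le1/\kappa\}$ has at most $(2n)^\kappa$ vertices, each with $\kappa$ nonzero entries equal to $\pm1/\kappa$. For each vertex $v$, the variable $\|Av\|_2$ has mean at most $1$, and $\varsigma(\|Av\|_2)\le\kappa^{-1/2}$ by Gaussian concentration. By (\ref{eq:twonorms}) and the sub-Gaussian maximal inequality, the expected Lipschitz constant of $Af_0$ is at most $1+\sqrt{2\log2n}$. On the other hand,
\[
E_AE_\nu\|A(f_0(X)-E_\nu[f_0])\|_2\ge\frac\kappa2\sqrt{\frac{2k'}\pi}.
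\]
For some $A$, normalizing $Af_0$ thus gives a $1$-Lipschitz function whose mean deviation is at least $\kappa\sqrt{k'}/(C\sqrt{\log n})$. For large $n$, this exceeds the required bound for every $k$. \hfill$\square$

\medskip
\noindent\textbf{Binary Samples}

The alphabet in Theorem \ref{thm:lower} grows with $n$. A polynomial loss persists for bits.

\begin{prop}\label{prop:binary}
For every $\eta>0$ and all sufficiently large $n$, there are a measure $\nu$ on $\{0,1\}^n$ satisfying $\GC(1/4+\eta)$ and a $1$-Lipschitz Euclidean-valued function $f$ on $\{0,1\}^n$ with $\|f(X)-E_\nu[f]\|_2\ge n^{11/20-\eta}$ almost surely.
\end{prop}

\begin{proof}
We may assume that $\eta\le1/2$. Take the example above with length $n_0$, together with the function $f$ for $p=2$. Since $|\cX|\le2^{n_0^2}$, the Gilbert--Varshamov bound lets us encode the symbols by blocks of $8n_0^2$ bits at mutual distance at least $2n_0^2$. By the Cauchy--Schwarz inequality, the encoded measure satisfies $\GC(8n_0^2)$.

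Choose a radius uniformly from $\{0,\ldots,n_0^2-1\}$. Decode each block to the unique symbol whose encoding lies within this radius, or to a fixed symbol if there is none. Flipping one bit changes at most one decoded symbol, and does so with probability at most $n_0^{-2}$. Hence $n_0^2$ times the expected value of $f$ at the decoded word is $1$-Lipschitz, and its deviation is at least $n_0^{11/4-\eta}$. Lemma \ref{lem:share} restores the constant $1/4+\eta$ at length $O_\eta(n_0^5)$. Take $n_0$ of order $n^{1/5}$ and append constant coordinates.
\end{proof}

The optimal Euclidean exponent for binary samples therefore lies between $11/20$ and $3/4$. We have not determined it, and we do not know whether the logarithm in Theorem \ref{thm:upper} is necessary.

\medskip
\noindent\textbf{Comparison of Sample Complexities}

Consider an estimator which moves by at most $1/n$ in the Euclidean norm when one observation is altered. We want it to be within $\epsilon\le1/2$ of its mean with probability at least $1-\delta$. For independent observations, a sample size of order $\epsilon^{-2}\log(2/\delta)$ suffices in every dimension. Suppose instead that we only know $\TC(\sigma)$ with $\sigma^2=O(n)$. Then (\ref{eq:source}) asks for a sample size of order $\epsilon^{-2}(k+\log(1/\delta))$, and Theorem \ref{thm:upper} lowers this to the order
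\[
\min\Big\{\frac k{\epsilon^2},\ \frac{\log^2(1/\epsilon)}{\epsilon^4}\Big\}+\frac{\log(1/\delta)}{\epsilon^2}.
\]
By Theorem \ref{thm:lower}, the exponent $4$ cannot be reduced. More generally, for $1<p<\infty$ the dimension-free rate in $\ell_p$ is $n^{-(1-1/\bar p)}$ under independence, by the martingale type of $\ell_p$ \cite{p75}. Under scalar concentration alone it is $n^{-(1-1/\bar p)/2+o(1)}$. In each of these norms, $n$ observations which satisfy McDiarmid's inequality are worth, in the worst case, $n^{1/2+o(1)}$ independent ones.

\end{document}
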